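# A Braess Paradox in the Linear Convergence of Modified ADMM for Distributed Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—In this article, we ask whether additional communication links speed up the modified alternating direction method of multipliers (ADMM) of Yi et al. and its linearized version when the algorithm parameters are kept fixed. We first determine the exact asymptotic convergence factor of both algorithms at a minimizer, for smooth, twice continuously differentiable, possibly nonconvex local costs. The formula holds on an explicit parameter range containing that of Yi et al., provided that the smallest positive curvature $\mu$ of the global cost is below an explicit threshold. Under these conditions, adding links never improves the factor, and strictly worsens it for almost all local Hessians. We then measure this slowdown. In the same parameter range, it vanishes as $\mu\to0$ for convex local costs but can persist for nonconvex ones. Without the lower bound on the dual gain, it can be nearly as large as the condition number. For every connected graph, every additional link, and every dimension $p$, there are fixed parameters and nonconvex quadratic local costs for which that link raises the asymptotic number of iterations per digit of accuracy from $\Theta(\mu^{-1/(2p)})$ to $\Theta(\mu^{-1})$.**

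***Index Terms*—ADMM, Braess paradox, distributed nonconvex optimization, effective resistance, EXTRA, linear convergence.**

## I. Introduction

Let $n\ge2$ agents occupy the vertices of a connected graph, and let agent $i$ hold a smooth, possibly nonconvex function $f_i:\mathbb R^p\to\mathbb R$. Using only messages along the links, the agents seek to solve

$$\min_{x\in\mathbb R^p} f(x)=\frac1n\sum_{i=1}^n f_i(x).\tag{1}$$

Yi et al. [1] solve (1) with a modified ADMM and with its linearization (L-ADMM), which coincides with EXTRA [2] for suitable mixing matrices. Both converge linearly if $f$ satisfies the Polyak–Łojasiewicz (P–Ł) condition. In [1, Remark 8], the authors observe that their bound improves with the P–Ł constant, but that they cannot say the same about the eigenvalues of the graph. This suggests a question about the algorithms themselves: *if the costs and parameters are kept and a link is added, does convergence become faster?*

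The available guarantees favor well-connected graphs; see [3]–[5] for convex costs and [6] for the P–Ł setting. A recent primal–dual framework with linear convergence under the P–Ł condition is given in [7]. These results are upper bounds, so they cannot order the actual rates on two graphs.

The closest work is that of Iutzeler et al. [8]. For convex costs, they express the exact rate of a distributed ADMM as a spectral radius, and they evaluate it for centralized and ring networks with equal local Hessians. França and Bento [9] compute the optimally tuned rate of ADMM for a particular quadratic consensus objective. Chen et al. [10] use performance estimation to show that decentralized methods can outperform centralized ones. To our knowledge, no earlier result orders the exact rates on different graphs for general local Hessians.

We show that the order is the opposite of the expected one, as in Braess's traffic paradox [11]. Our contributions, for smooth and twice continuously differentiable costs, are as follows.

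1) We reduce the asymptotic convergence factor of both algorithms to a scalar equation (Theorem 1). The parameters must satisfy Assumption 3, which covers all choices made in [1], and the smallest positive curvature $\mu$ must satisfy Assumption 4. The minimizer need not be isolated.

2) Under the same assumptions, a denser graph is never asymptotically faster, and it is strictly slower for almost all local Hessians. The centralized method with the same stepsize is no faster than either (Theorem 2). Theorem 3 quantifies the loss.

3) If the lower bound on the dual gain $\beta$ is dropped, then any link added to any connected graph costs a factor $\Theta(\mu^{-1+1/(2p)})$ for suitable parameters and quadratic costs (Theorem 4). The fast rate that is lost in this way requires nonconvex local costs (Theorem 5).

Two ideas are borrowed from elsewhere. Minimax characterizations of real eigenvalues of quadratic matrix pencils go back to Duffin [12]. The connection between fast decay and multiple eigenvalues is studied by Burke et al. [13].

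Section II defines the convergence factor. Section III proves its monotonicity, and Section IV studies the size of the slowdown. Section V gives an example, and Section VI concludes.

*Notations:* $\theta_j(M)$ is the $j$th largest eigenvalue of a symmetric matrix $M$, and $M^\dagger$ is its pseudoinverse. The symbol $\succeq$ denotes the semidefinite order. We write $\mathcal C=\{\mathbf 1_n\otimes u:u\in\mathbb R^p\}$ and $\mathcal D=\mathcal C^\perp\subset\mathbb R^{np}$. Subscripts $c$ and $d$ denote components and blocks with respect to $\mathcal C\oplus\mathcal D$. We identify $u\in\mathbb R^p$ with $\mathbf 1_n\otimes u/\sqrt n\in\mathcal C$.

## II. Preliminaries

### A. Graphs

Let $\mathcal G$ be an undirected graph with weights $a_{ij}\ge0$ and Laplacian $L$, and put $\boldsymbol L=L\otimes I_p$.

*Assumption 1:* $\mathcal G$ is connected.

The eigenvalues of $L$ are then $0<\lambda_2\le\dots\le\lambda_n$. A graph $\mathcal G'$ on the same vertices is *denser* than $\mathcal G$ if $a'_{ij}\ge a_{ij}$ for all $i,j$. In this case

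$$\boldsymbol x^\top(\boldsymbol L'-\boldsymbol L)\boldsymbol x=\sum_{i<j}(a'_{ij}-a_{ij})\|x_i-x_j\|^2\ge0.\tag{2}$$

### B. The Two Algorithms

*Assumption 2:* Each $f_i$ is twice continuously differentiable with $\|\nabla^2f_i\|\le L_f$. The point $x^*$ minimizes $f$, and $\nabla^2f(x^*)\ne0$.

Write $H_i=\nabla^2f_i(x^*)$, $\boldsymbol H=\operatorname{diag}(H_1,\dots,H_n)$, and $\bar H=\frac1n\sum_iH_i\succeq0$. Let $r$ be the rank of $\bar H$ and $\mu$ its smallest positive eigenvalue. If $f$ satisfies the P–Ł condition $\frac12\|\nabla f\|^2\ge\nu(f-f(x^*))$, then expanding along an eigenvector gives $\mu\ge\nu$.

Let $\alpha,\beta>0$, $\gamma>L_f$, $\eta=1/\gamma$, and $\tilde f(\boldsymbol x)=\sum_if_i(x_i)$. The algorithms of [1] are

$$\begin{aligned}\boldsymbol x_{k+1}&=\boldsymbol x_k-\eta\big(\alpha\boldsymbol L\boldsymbol x_k+\beta\boldsymbol v_k+\nabla\tilde f(\boldsymbol x_{k+\iota})\big),\\ \boldsymbol v_{k+1}&=\boldsymbol v_k+\eta\beta\boldsymbol L\boldsymbol x_{k+1},\qquad \boldsymbol v_0\in\mathcal D.\end{aligned}\tag{3}$$

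The modified ADMM has $\iota=1$, and L-ADMM has $\iota=0$; see [1, (45) and (40)]. Their centralized counterparts are the proximal point method and gradient descent on $f$, both with stepsize $\eta$. Every result below holds for each value of $\iota$.

### C. Convergence Factor

Iteration (3) is a $C^1$ map of the state $\xi=(\boldsymbol x,\boldsymbol v)\in\mathbb R^{np}\times\mathcal D$, a space of dimension $N=(2n-1)p$. It fixes

$$\xi^*=\big(\mathbf 1_n\otimes x^*,\,-\nabla\tilde f(\mathbf 1_n\otimes x^*)/\beta\big).$$

Let $J$ be its Jacobian at $\xi^*$.

*Definition 1:* The *convergence factor* $\rho(\mathcal G)$ at $x^*$ is the largest modulus of an eigenvalue of $J$ other than $1$.

The eigenvalue $1$ occurs only if $\bar H$ is singular. The following standard fact, an analogue of [8, Theorem 2], justifies the definition.

*Lemma 1:* Let Assumptions 1 and 2 hold, with $\gamma>\alpha\lambda_n+L_f$ and $\rho(\mathcal G)<1$. Every trajectory that converges linearly to $\xi^*$ satisfies $\lim_k\|\xi_k-\xi^*\|^{1/k}\le\rho(\mathcal G)$. If $\bar H\succ0$, then equality holds for almost every initial state whose trajectory converges to $\xi^*$.

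*Proof:* See Appendix A. ∎

The asymptotic number of iterations per digit of accuracy is therefore proportional to $1/\log(1/\rho(\mathcal G))$. To describe the spectrum of $J$, define

$$\zeta(s)=\begin{cases}1-\eta s,&\iota=0,\\(1+\eta s)^{-1},&\iota=1,\end{cases}\qquad q(s)=\begin{cases}\beta^2-(\alpha+\eta\beta^2)s,&\iota=0,\\(1+\eta s)(\beta^2-\alpha s),&\iota=1,\end{cases}$$

and $\tau(s)=q(s)/s$. These functions do not depend on the graph. The centralized counterpart has convergence factor $\zeta(\mu)$.

*Lemma 2:* A number $z\ne1$ is an eigenvalue of $J$ if and only if

$$T(z)=(z-1)I+\eta\Big(\alpha+\frac{\eta\beta^2z}{z-1}\Big)\boldsymbol L+\eta z^\iota\boldsymbol H$$

is singular. For $z=\zeta(s)$ with $s\neq0$, this is equivalent to

$$\det\big(\boldsymbol H-\tau(s)\boldsymbol L-sI\big)=0.\tag{4}$$

*Proof:* For an eigenvector $(\boldsymbol x,\boldsymbol v)$, the second line of (3) gives $\boldsymbol v=\eta\beta z(z-1)^{-1}\boldsymbol L\boldsymbol x$. The linearization of the first line then reads $T(z)\boldsymbol x=0$. These steps are reversible. Finally, $T(\zeta(s))=\eta\zeta(s)^\iota(\boldsymbol H-\tau(s)\boldsymbol L-sI)$. ∎

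## III. Monotonicity of the Convergence Factor

In this section, we use two further assumptions. Put $\omega=\min\{\alpha\lambda_2,\ \beta^2/\alpha\}$.

*Assumption 3:* $\alpha\lambda_2\ge3L_f$, $\ \beta^2\lambda_2\ge2L_f^2$, and $\gamma\ge\max\{2\alpha\lambda_n,\ \beta^2/\alpha\}$.

*Assumption 4:* $\mu\le\omega/30$.

Assumption 3 implies

$$\eta\alpha\lambda_n\le\tfrac12,\qquad\eta L_f\le\tfrac16,\qquad\eta\beta^2\le\alpha.\tag{5}$$

*Remark 1:* The conditions of [1, Theorems 1–4] imply, for a constant $\kappa_2>1$,

$$\begin{gathered}\beta\lambda_n+\tfrac32L_f^2+1<\alpha\lambda_2\le\kappa_2\beta\lambda_2,\\ \beta>\max\{1,\ 2(\kappa_2+1/\lambda_2)L_f^2\},\qquad\gamma>\max\{3\alpha\lambda_n,\ \beta\}.\end{gathered}$$

Hence $\alpha\lambda_2>\frac72L_f^2+1>3L_f$, $\beta^2\lambda_2>2L_f^2$, and $\gamma>\beta^2/\alpha$, so Assumption 3 holds. Moreover $\omega>2L_f^2$. Thus Assumption 4 holds when $\mu\le L_f^2/15$, which is automatic if $L_f\ge15$.

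*Remark 2:* Standard EXTRA, with mixing matrices $W$ and $(I+W)/2$, is the case $\iota=0$, $\beta^2=\alpha\gamma$, $W=I-2\eta\alpha L$. Assumptions 3 and 4 then hold if $W\succeq0$, $\eta\le(1-\theta_2(W))/(6L_f)$, and $\mu\le L_f/10$.

### A. Exact Convergence Factor

The matrix $J$ is not symmetric, so we first control its eigenvalues outside the interval $(0,1]$.

*Lemma 3:* Under Assumptions 1–3, every real eigenvalue of $J$ lies in $(0,1]$, and every nonreal eigenvalue satisfies $|z|<\zeta(\omega/10)$.

*Proof:* See Appendix B. ∎

*Theorem 1:* Under Assumptions 1–4, the equation

$$s=\theta_r\big(\boldsymbol H-\tau(s)\boldsymbol L\big)\tag{6}$$

has a smallest positive solution $s(\mathcal G)$. It satisfies $\mu\le s(\mathcal G)<3\mu$, and

$$\rho(\mathcal G)=\zeta\big(s(\mathcal G)\big).\tag{7}$$

*Proof:* **(i)** We first bound the eigenvalues of $M(s)=\boldsymbol H-\tau(s)\boldsymbol L$ for $0<s\le\omega/10$. By (5),

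$$\tau(s)\ge\frac{\beta^2}s-2\alpha\ge\frac{4\beta^2}{5s}\ge8\alpha.$$

Hence $\tau(s)\lambda_2\ge24L_f$ and $\tau(s)\lambda_2\ge8L_f^2/(5s)$. It follows that

$$m(s):=\frac{L_f^2}{\tau(s)\lambda_2-L_f}\le\frac{15}{23}s<\frac23s.\tag{8}$$

For every $\boldsymbol x$,

$$\begin{aligned}\boldsymbol x^\top M(s)\boldsymbol x&\le\boldsymbol x_c^\top\bar H\boldsymbol x_c+2L_f\|\boldsymbol x_c\|\|\boldsymbol x_d\|-(\tau(s)\lambda_2-L_f)\|\boldsymbol x_d\|^2\\&\le\boldsymbol x_c^\top\bar H\boldsymbol x_c+m(s)\|\boldsymbol x_c\|^2.\end{aligned}$$

Let $e$ be an eigenvector of $\bar H$ for $\mu$. We apply the Courant–Fischer theorem to three subspaces: $\ker\bar H\oplus\mathcal D$, of codimension $r$; its sum with $\operatorname{span}\{e\}$, of codimension $r-1$; and $\operatorname{range}\bar H\subseteq\mathcal C$, of dimension $r$. This gives

$$\theta_{r+1}(M(s))<\tfrac23s,\qquad\mu\le\theta_r(M(s))<\mu+\tfrac23s.\tag{9}$$

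**(ii)** We then identify the dominant eigenvalue. By Assumption 4, $3\mu\le\omega/10$. By (9), the continuous function $\theta_r(M(s))-s$ is positive on $(0,\mu)$ and negative at $3\mu$. So it has a smallest positive zero $s(\mathcal G)\in[\mu,3\mu)$.

For $0<s<s(\mathcal G)$, we have $\theta_{r+1}(M(s))<s<\theta_r(M(s))$, so (4) fails. Thus $s(\mathcal G)$ is the smallest positive root of (4). By Lemma 2, $\zeta(s(\mathcal G))$ is the largest eigenvalue of $J$ in $(0,1)$. It exceeds $\zeta(\omega/10)$, and Lemma 3 gives (7). ∎

*Remark 3:* Under the P–Ł condition and the parameter choices of [1], the consensus and optimality errors decay geometrically [1, Theorems 2 and 4]. By (3), so do the increments of the state. Hence every trajectory converges linearly to an equilibrium, and Lemma 1 applies. The factor guaranteed in [1] for these squared errors exceeds $1-\eta\nu/2$. Under Assumptions 2 and 4, Theorem 1 gives the asymptotic factor $\rho(\mathcal G)^2\le\zeta(\nu)^2$, which is $1-2\eta\nu$ to first order.

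### B. Effect of Additional Links

*Theorem 2:* Let $\mathcal G'$ be denser than $\mathcal G$. Suppose that Assumptions 1–4 hold on both graphs, with the same costs, minimizer, and parameters. Then

$$\rho(\mathcal G)\le\rho(\mathcal G')\le\zeta(\mu).\tag{10}$$

The second inequality is an equality if and only if some $e\ne0$ satisfies $H_ie=\mu e$ for all $i$. The first is strict whenever $\mathcal G'\ne\mathcal G$, unless $(H_1,\dots,H_n)$ lies in a Lebesgue null set that depends only on $\mathcal G$, $\iota$, and the parameters.

*Proof:* **(i)** We first prove (10). Put $s=s(\mathcal G)$. Since $\tau(s)>0$, (2) gives

$$\theta_r(\boldsymbol H-\tau(s)\boldsymbol L')\le\theta_r(\boldsymbol H-\tau(s)\boldsymbol L)=s.$$

By (9) and continuity, (6) for $\mathcal G'$ has a solution in $[\mu,s]$. Thus $\mu\le s(\mathcal G')\le s(\mathcal G)$, and (10) follows from (7).

**(ii)** We next treat equality, using the following observation. Let $M$ be symmetric, and suppose that $\boldsymbol x^\top M\boldsymbol x\ge\theta_r(M)\|\boldsymbol x\|^2$ on an $r$-dimensional subspace $V$. Then $V$ contains an eigenvector of $M$ for $\theta_r(M)$. Indeed, $V$ meets the span of the eigenvectors with indices $r,\dots,np$ nontrivially, and every nonzero vector in the intersection has this property.

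If $s(\mathcal G')=\mu$, take $M=\boldsymbol H-\tau(\mu)\boldsymbol L'$ and $V=\operatorname{range}\bar H$. We obtain an eigenvector $\mathbf 1_n\otimes e$, so $H_ie=\mu e$ for all $i$. Conversely, such an $e$ makes $\mu$ a root of (4), which forces $s(\mathcal G')=\mu$.

If $s(\mathcal G')=s(\mathcal G)=s$, take $M=\boldsymbol H-\tau(s)\boldsymbol L$, and let $V$ be spanned by the top $r$ eigenvectors of $\boldsymbol H-\tau(s)\boldsymbol L'$. We obtain a unit vector $\boldsymbol x\in V$ with

$$H_lx_l=sx_l+\tau(s)(\boldsymbol L\boldsymbol x)_l,\qquad l=1,\dots,n.\tag{11}$$

Since $\boldsymbol x^\top(\boldsymbol H-\tau(s)\boldsymbol L')\boldsymbol x\ge s$, (2) shows that $x_i=x_j$ on every modified link.

**(iii)** It remains to show that (11), together with $\tau(s)>0$ and $x_i=x_j$ for some $i\neq j$, confines the Hessians to a null set. Fix $i$, $j$, and the set $Z=\{l:x_l=0\}$. There are finitely many such choices.

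If $Z$ is empty, then $x_i=x_j$ imposes $p$ independent linear conditions on $\boldsymbol x$. Otherwise, some $l\in Z$ has a neighbor outside $Z$, and (11) gives $\sum_{l'}a_{ll'}x_{l'}=0$. This again imposes $p$ independent conditions on the nonzero blocks. In both cases, $(s,\boldsymbol x)$ lies in a manifold of dimension $p(n-|Z|)-p$.

For given $(s,\boldsymbol x)$, (11) imposes $p$ independent affine conditions on each symmetric matrix $H_l$ with $l\notin Z$. The tuples $(s,\boldsymbol x,H_1,\dots,H_n)$ therefore lie in a smooth manifold whose dimension is $p$ less than that of the space of Hessians. Its projection onto that space is null. ∎

*Remark 4:* Along a decaying mode, the dual error is a negative multiple of $\boldsymbol L\boldsymbol x$. For a slow mode, it outweighs the penalty term $\alpha\boldsymbol L\boldsymbol x$, so the Laplacian enters (6) with a negative sign. If the local Hessians are equal, all three quantities in (10) coincide. Calculations with equal Hessians therefore cannot detect the effect.

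## IV. Size of the Slowdown

### A. Large Dual Gain

Under Assumptions 1–4, the ratio $s(\mathcal G)/\mu\in[1,3)$ measures the advantage over the centralized method. It bounds what additional links can take away.

*Theorem 3:* Let Assumptions 1–4 hold.

(a) If every $H_i\succeq0$, then $s(\mathcal G)/\mu\le1+2\mu/L_f$.

(b) Let $H_i=H_i^0+\mu I$, where $\sum_iH_i^0\succeq0$ has a kernel spanned by one unit vector $e$. Put

$$\boldsymbol b=\frac1{\sqrt n}\operatorname{col}(H_1^0e,\dots,H_n^0e),\qquad c(\mathcal G)=\boldsymbol b^\top\boldsymbol L^\dagger\boldsymbol b.$$

With the graph, the parameters, $L_f$, and the $H_i^0$ fixed,

$$\lim_{\mu\downarrow0}\frac{s(\mathcal G)}\mu=\frac{\beta^2}{\beta^2-c(\mathcal G)}.\tag{12}$$

*Proof:* Write $s=s(\mathcal G)$ and $\tau=\tau(s)$.

**(a)** The triangle inequality for the seminorm of $\boldsymbol H$ gives

$$\begin{aligned}\boldsymbol x^\top(\boldsymbol H-\tau\boldsymbol L)\boldsymbol x&\le\Big(\sqrt{\boldsymbol x_c^\top\bar H\boldsymbol x_c}+\sqrt{L_f}\|\boldsymbol x_d\|\Big)^2-\tau\lambda_2\|\boldsymbol x_d\|^2\\&\le\Big(1+\frac{m(s)}{L_f}\Big)\boldsymbol x_c^\top\bar H\boldsymbol x_c.\end{aligned}$$

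As in (9), it follows that $s\le\mu(1+m(s)/L_f)$. By (8), $m(s)<2\mu$.

**(b)** Let $\boldsymbol x$ be a unit vector with $(\boldsymbol H-sI)\boldsymbol x=\tau\boldsymbol L\boldsymbol x$. As $\mu\to0$, we have $s\to0$ and $s\tau\to\beta^2$, so

$$\boldsymbol x_d=\tau^{-1}\boldsymbol L^\dagger(\boldsymbol H-sI)\boldsymbol x=O(s).$$

Projecting the eigenvalue equation onto $\mathcal C$ gives $\bar H\boldsymbol x_c\to0$. After a choice of sign, $\boldsymbol x\to\boldsymbol e:=\mathbf 1_n\otimes e/\sqrt n$.

Now $\boldsymbol H\boldsymbol e=\mu\boldsymbol e+\boldsymbol b$ and $\boldsymbol b\in\mathcal D$. Multiplying the eigenvalue equation by $\boldsymbol e^\top$ yields

$$(s-\mu)\,\boldsymbol e^\top\boldsymbol x=\boldsymbol b^\top\boldsymbol x_d=\big(c(\mathcal G)+o(1)\big)\frac s{\beta^2}.$$

Since $c(\mathcal G)\le L_f^2/\lambda_2\le\beta^2/2$, this proves (12). ∎

*Remark 5:* Regard the weights as conductances. Then $c(\mathcal G)$ is the power dissipated by the injected currents $\boldsymbol b$, and $\boldsymbol u=\boldsymbol L^\dagger\boldsymbol b$ is the vector of potentials. By the Sherman–Morrison formula, a new link $\{i,j\}$ of weight $a$ lowers $c(\mathcal G)$ by

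$$\frac{a\|u_i-u_j\|^2}{1+aR_{ij}},$$

where $R_{ij}$ is the effective resistance between $i$ and $j$. In this limit, Theorem 2 becomes Rayleigh's monotonicity law.

### B. Arbitrary Dual Gain

We now drop the condition $\beta^2\lambda_2\ge2L_f^2$.

*Theorem 4:* Let $p\ge1$, let $\mathcal G$ be connected, and let $\mathcal G'\ne\mathcal G$ be denser than $\mathcal G$. There are fixed $\alpha,\beta,\gamma,L_f$ and a family of $L_f$-smooth quadratic local costs, with $\bar H\succ0$ and $\mu\to0$, along which the algorithm converges on both graphs and

$$1-\rho(\mathcal G)=\Theta\big(\mu^{1/(2p)}\big),\qquad1-\rho(\mathcal G')=\Theta(\mu).\tag{13}$$

The conditions on $\alpha$ and $\gamma$ in Assumption 3 hold on both graphs. For $p\ge2$, the condition number of $f$ is $\Theta(1/\mu)$.

*Proof:* **(i)** We first compute the characteristic polynomial of a family of problems. Inversion reverses the order of positive definite operators on $\mathbf 1_n^\perp$. Hence there are $\phi\perp\mathbf 1_n$ and $\delta\in(0,1)$ with

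$$\phi^\top L^\dagger\phi=n,\qquad\phi^\top(L')^\dagger\phi=(1-\delta)n.$$

Fix $\beta^2>2/\delta$. For small $\varepsilon>0$ and symmetric $p\times p$ matrices $P$ and $B$, set

$$\alpha=\varepsilon^{-1},\quad\gamma=\varepsilon^{-2},\quad H_i=\varepsilon P+\phi_iB,\quad f_i(x)=\tfrac12x^\top H_ix.$$

Then $\bar H=\varepsilon P$. The matrices $P$ and $B$ will remain bounded. So one constant $L_f$ serves for all these costs, and the conditions on $\alpha$ and $\gamma$ hold for small $\varepsilon$.

The roots of (4) are the nonzero roots of $\det Q(s)$, where $Q(s)=s^2I-s\boldsymbol H+q(s)\boldsymbol L$. At $s=\varepsilon\sigma$, the blocks of $Q$ are

$$\begin{gathered}Q_{cc}=\varepsilon^2\sigma(\sigma I-P),\qquad Q_{dc}=Q_{cd}^\top=-\frac{\varepsilon\sigma}{\sqrt n}\,\phi\otimes B,\\Q_{dd}=(\beta^2-\sigma)\boldsymbol L_{dd}+O(\varepsilon).\end{gathered}$$

Thus $\chi(\sigma)=\det Q(\varepsilon\sigma)/(-\varepsilon^2\sigma)^p$ is a polynomial in $\sigma$, $\varepsilon$, and the entries of $P$ and $B$. Its degree in $\sigma$ is at most $N$. With $\Delta=\det\boldsymbol L_{dd}>0$, we have, for every $\varepsilon$,

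$$\chi(0)=\Delta\beta^{2(n-1)p}\det P.\tag{14}$$

At $\varepsilon=0$, a Schur complement gives

$$\chi(\sigma)=\Delta(\beta^2-\sigma)^{(n-2)p}\det(\sigma^2I-\sigma D+S),\tag{15}$$

where $D=\beta^2I+P-B^2$ and $S=\beta^2P$. On $\mathcal G'$, the same formulas hold with $\Delta'=\det\boldsymbol L'_{dd}$ and $D'=\beta^2I+P-(1-\delta)B^2$.

**(ii)** We next make $2p$ roots coincide on $\mathcal G$. Let $X$ be the $p\times p$ matrix with ones on the superdiagonal and zeros elsewhere. Put

$$P_0=\beta^{-2}X^\top X,\qquad B_0=(\beta^2I+P_0-X-X^\top)^{1/2}\succ0.$$

At $(P_0,B_0)$, the matrix in (15) equals $(\sigma I-X)^\top(\sigma I-X)$, whose determinant is $\sigma^{2p}$.

We claim that the map from $(P,B)$ to the $2p$ lower coefficients of this determinant has a surjective derivative there. Since $B_0\succ0$, the pair $(D,S)$ can serve as local coordinates. The derivative in the direction $(\dot D,\dot S)$ is

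$$\sigma^{2p}\operatorname{tr}\big(Y(\dot S-\sigma\dot D)\big),\qquad Y=(\sigma I-X)^{-1}(\sigma I-X)^{-\top},$$

and

$$\sigma^{2p}Y_{jl}=\sum_{k=\max\{j,l\}}^p\sigma^{2(p-k)+j+l-2}.$$

Varying the entries of $S$ therefore produces polynomials whose lowest degrees are $0,1,\dots,2p-2$. Varying $D_{pp}$ produces $-\sigma^{2p-1}$. This proves the claim.

For $(\varepsilon,P,B)$ near $(0,P_0,B_0)$, exactly $2p$ roots of $\chi$ lie near zero. By the Weierstrass preparation theorem, the monic polynomial with these roots has real analytic coefficients. The implicit function theorem now gives smooth $P(\varepsilon,t)$ and $B(\varepsilon,t)$, equal to $P_0$ and $B_0$ at the origin, for which this polynomial is $(\sigma-t)^{2p}$.

By (15), the complementary factor of $\chi$ at $\sigma=0$ stays near a positive constant. So (14) shows that $\det P$ is positive and of order $t^{2p}$ for $t>0$. Since $P_0=\beta^{-2}\operatorname{diag}(0,1,\dots,1)$, the largest $p-1$ eigenvalues of $P$ stay near $\beta^{-2}$. Hence $\bar H\succ0$ and, for fixed $\varepsilon$,

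$$\mu=\Theta(\det P)=\Theta(t^{2p}).\tag{16}$$

This also proves the statement about the condition number.

**(iii)** We then examine $\mathcal G'$. At $(P_0,B_0)$,

$$D'=\delta(\beta^2I+P_0)+(1-\delta)(X+X^\top)\succ0.$$

Let $\sigma\neq0$ be a root of $\det(\sigma^2I-\sigma D'+X^\top X)$, with a unit null vector $y$. Then $\sigma^2-(y^*D'y)\sigma+\|Xy\|^2=0$, so $\operatorname{Re}\sigma>0$. Near zero, this determinant is $-D'_{11}\sigma+O(\sigma^2)$.

For small $(\varepsilon,t)$, the polynomial $\chi$ of $\mathcal G'$ therefore has exactly one root $\sigma_1$ near zero, and this root is real. The quotient $\chi(\sigma)/(\sigma_1-\sigma)$ at zero stays near a positive constant. By (14) and (16), $\sigma_1$ is positive and, for fixed $\varepsilon$, of order $\mu$.

**(iv)** Finally, we locate the remaining roots on either graph. By (15), $np$ roots $\sigma$ stay bounded as $(\varepsilon,t)\to0$. Apart from the small roots found above, they converge to points of the open right half-plane.

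Moreover, $\varepsilon^2Q(u/\varepsilon)\to u^2I-u\boldsymbol L$. So there are $(n-1)p$ further roots, of the form $s=(\lambda_j+o(1))/\varepsilon$ with $j\ge2$. This accounts for all $N$ roots.

For each root other than the small ones, $\eta s$ is thus $\varepsilon^3$ or $\varepsilon$ times a point of a fixed compact subset of the open right half-plane. Fix a sufficiently small $\varepsilon$. These roots then satisfy $|\zeta(s)|\le\rho_0<1$, uniformly for small $t$. Consequently, for small $t>0$,

$$\rho(\mathcal G)=\zeta(\varepsilon t),\qquad\rho(\mathcal G')=\zeta(\varepsilon\sigma_1).$$

Together with (16), this gives (13). The iteration is linear and all its eigenvalues have modulus below one, so it converges from every initial state. ∎

*Remark 6:* This separation also holds at finite accuracy. The matrices $J$ are bounded and of fixed size, so Schur triangularization gives $\rho^k\le\|J^k\|\le Ck^N\rho^k$ for $k\ge1$. Reducing every initial error by a factor $\epsilon\le1/2$ thus takes $O(\mu^{-1/(2p)}\log\frac1{\mu\epsilon})$ iterations on $\mathcal G$ and $\Omega(\mu^{-1}\log\frac1\epsilon)$ on $\mathcal G'$. The costs are specially constructed and $p$ is fixed, so there is no conflict with worst-case oracle lower bounds.

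The fast rate in (13) is impossible with convex local costs.

*Theorem 5:* Let Assumptions 1 and 2 hold, with every $H_i\succeq0$ and $\bar H\succ0$. For all $\alpha,\beta>0$ and $\gamma>L_f$,

$$1-\rho(\mathcal G)\le N\mu/\gamma.$$

*Proof:* Linearizing (3) gives $I-J=\eta(I+\eta E)^{-1}F$, where

$$F=\begin{bmatrix}\boldsymbol H+\alpha\boldsymbol L&\beta I\\-\beta\boldsymbol L&0\end{bmatrix},\qquad E=\begin{bmatrix}\iota\boldsymbol H&0\\-\beta\boldsymbol L&0\end{bmatrix}$$

act on $\mathbb R^{np}\times\mathcal D$. A system with matrix $F$ can be solved successively for $\boldsymbol x_d$, $\boldsymbol x_c$, and $\boldsymbol v$. Doing so gives $\operatorname{tr}(F^{-1}E)=(n-1+\iota)p$ and

$$\operatorname{tr}F^{-1}=\operatorname{tr}\bar H^{-1}+\beta^{-2}\operatorname{tr}\Big[\big(\alpha\boldsymbol L_{dd}+\boldsymbol H_{dd}-\boldsymbol H_{dc}\bar H^{-1}\boldsymbol H_{cd}\big)\boldsymbol L_{dd}^{-1}\Big].$$

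Since $\boldsymbol H\succeq0$, its Schur complement is positive semidefinite, and the last trace is nonnegative. Therefore $\operatorname{tr}(I-J)^{-1}\ge\gamma/\mu$. If $\rho(\mathcal G)<1$, this trace is at most $N/(1-\rho(\mathcal G))$, which proves the bound. Otherwise the bound is trivial. ∎

## V. Example

Take $n=3$, $p=1$, and $f_i(x)=\frac12H_ix^2$ with

$$(H_1,H_2,H_3)=(\mu+1,\ \mu,\ \mu-1),\qquad0<\mu\le1/40.$$

Let $\mathcal G$ be the path $1$–$2$–$3$ and $\mathcal G'$ the triangle, both with unit weights. The added link raises $\lambda_2$ from $1$ to $3$ and leaves $\lambda_n=3$, so it makes the graph perfectly conditioned.

With $L_f=41/40$, $\alpha=4$, $\beta^2=3$, and $\gamma=24$, Assumptions 1–4 hold on both graphs. The $H_i$ are distinct, so Theorem 2 shows that both networks are strictly faster than the centralized method with the same stepsize.

The vector $\boldsymbol b=(1,0,-1)^\top/\sqrt3$ is an eigenvector of both Laplacians, with eigenvalues $1$ and $3$. Hence $c(\mathcal G)=2/3$ and $c(\mathcal G')=2/9$. By (12),

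$$\frac{s(\mathcal G)}\mu\to\frac97,\qquad\frac{s(\mathcal G')}\mu\to\frac{27}{25}.$$

As $\mu\to0$, the triangle therefore needs $25/21$ times as many iterations per digit as the path, about 19% more.

## VI. Conclusion

Under Assumptions 1–4, the asymptotic convergence factor of the modified ADMM and of L-ADMM is nondecreasing in every link weight. With nonconvex local costs and a smaller dual gain, one link can cost nearly a full power of the condition number. These comparisons keep the parameters fixed. A denser graph may admit a larger stepsize, and we have not compared optimally retuned algorithms. That comparison and the case of directed graphs remain open.

## Appendix

### A. Proof of Lemma 1

We use the following theorem of Pituk [14]. If $y_{k+1}=(J+R_k)y_k$ and $R_k\to0$, then either $y_k=0$ eventually, or $\lim_k\|y_k\|^{1/k}$ exists and equals the modulus of an eigenvalue of $J$. Since (3) is $C^1$, this applies to $y_k=\xi_k-\xi^*$ whenever $\xi_k\to\xi^*$. For a linearly convergent trajectory the limit is below one, which proves the first claim.

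Now let $\bar H\succ0$, so that $\rho=\rho(\mathcal G)$ is the spectral radius of $J$. The iteration is the composition of the two updates in (3). Both have invertible Jacobians because $\gamma>\alpha\lambda_n+L_f$. Hence the iteration is a local diffeomorphism, and $\rho>0$.

Split the state space into $J$-invariant subspaces $E_1\oplus E_2$, where $E_1$ belongs to the eigenvalues of modulus $\rho$. Choose norms and numbers $0<a<b<\rho$ such that $\|Jy\|\ge b\|y\|$ on $E_1$ and $\|Jy\|\le a\|y\|$ on $E_2$. Use the maximum of these norms on the sum. On a small ball $U$ around $\xi^*$, the iteration differs from its linearization by a map with Lipschitz constant $\epsilon<(b-a)/2$.

Call a trajectory exceptional if it converges to $\xi^*$ with $\lim_k\|y_k\|^{1/k}<\rho$. This limit is then at most $a$. Suppose that two exceptional trajectories stay in $U$, and that their initial difference is nonzero with its $E_1$ component at least as large as its $E_2$ component. This property persists, and the norm of the difference is multiplied by at least $b-\epsilon>a$ at every step. This is a contradiction.

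The initial states of such trajectories therefore form a Lipschitz graph over a subset of $E_2$, which is a null set. Every exceptional trajectory eventually enters this set. Preimages of null sets under a local diffeomorphism are null, which proves the second claim.

### B. Proof of Lemma 3

**(i)** Let $z=-t\le0$. Then $0\le z/(z-1)\le t$, and (5) gives

$$T(z)\preceq(1+t)\big(-1+\tfrac12+\tfrac16\big)I\prec0.$$

So $z$ is not an eigenvalue.

**(ii)** Let $z>1$. Then $z=\zeta(-t)$ for some $t>0$, with $t<\gamma$ if $\iota=1$. Put $g=-\tau(-t)>0$. By Lemma 2, it suffices to show that $\boldsymbol H+g\boldsymbol L+tI\succ0$. This is clear if $t>L_f$. If $t\le L_f$, then

$$g\lambda_2\ge\frac56\Big(\frac{\beta^2}t+\alpha\Big)\lambda_2>\frac{L_f^2}t+L_f.$$

Since $\bar H\succeq0$, the quadratic form is at least

$$t\|\boldsymbol x_c\|^2-2L_f\|\boldsymbol x_c\|\|\boldsymbol x_d\|+(g\lambda_2-L_f)\|\boldsymbol x_d\|^2,$$

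which is positive for $\boldsymbol x\ne0$.

**(iii)** Let $z=\zeta(s)$ be a nonreal eigenvalue, and let $\boldsymbol x\in\mathbb C^{np}$ be a unit null vector of $T(z)$. Put $h=\boldsymbol x^*\boldsymbol H\boldsymbol x$, $\ell=\boldsymbol x^*\boldsymbol L\boldsymbol x$, and $\tau=\tau(s)$. Then

$$h-s=\tau\ell,\qquad(\boldsymbol H-hI)\boldsymbol x=\tau(\boldsymbol L-\ell I)\boldsymbol x.\tag{17}$$

Since $s$ is not real, $\ell>0$. The numbers $z$ and $\bar z$ are the roots of the real quadratic $(y-1)\boldsymbol x^*T(y)\boldsymbol x$ in $y$. Their product is

$$|z|^2=1-\frac{\eta(h+\alpha\ell)}{1+\iota\eta h}.\tag{18}$$

Likewise, $s$ and $\bar s$ are the roots of $y^2-hy+\ell q(y)$, whose leading coefficient is $1-\iota\eta\alpha\ell\in[\frac12,1]$. Evaluating at $y=h$ and using (17) gives

$$w:=|\tau|^2\ell=\frac{|h-s|^2}\ell=\frac{q(h)}{1-\iota\eta\alpha\ell}.$$

We have $\|(\boldsymbol H-hI)\boldsymbol x\|^2\le L_f^2-h^2$ and $\|(\boldsymbol L-\ell I)\boldsymbol x\|^2\ge\ell(\lambda_2-\ell)$. Taking norms in (17) therefore yields

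$$w(\lambda_2-\ell)\le L_f^2-h^2.\tag{19}$$

We claim that $h+\alpha\ell\ge\omega/4$. Suppose otherwise.

If $h\ge0$, then (5) gives $w\ge\beta^2-2\alpha h\ge\beta^2(1-2h/\omega)$. Also $\lambda_2-\ell\ge\lambda_2(1-\alpha\ell/\omega)$. Hence

$$w(\lambda_2-\ell)\ge\beta^2\lambda_2\Big(1-\frac{2(h+\alpha\ell)}\omega\Big)>L_f^2,$$

which contradicts (19).

If $h=-tL_f$ with $0<t\le1$, then $w\ge\frac56\beta^2$ and $\ell<\lambda_2(\frac14+\frac t3)$. Hence

$$w(\lambda_2-\ell)>L_f^2\Big(\frac54-\frac{5t}9\Big)>L_f^2(1-t^2),$$

which again contradicts (19).

The claim, (5), and (18) now give

$$|z|^2\le1-\frac{3\eta\omega}{14}<1-\frac{\eta\omega}5\le\zeta(\omega/10)^2.$$
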